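# Adaptive estimation in the symmetric log-concave location model without truncation, with optimal remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laha (2021) proved that truncated one step estimators of the center of a symmetric log-concave density are adaptive when the score is Lipschitz, and conjectured that truncation is unnecessary. We prove the conjecture for both of her log-concave density estimators, with no smoothness assumption. For the estimator built on the partial MLE we also obtain a linear expansion with an explicit remainder, which is $O_p(n^{-1/6})$ for the Gaussian, logistic and Laplace densities. The density may change with $n$ and may have infinite Fisher information. The estimator is efficient whenever the score statistic of an oracle who knows the density is asymptotically standard normal. A matching lower bound shows that no estimator has a uniformly smaller order of remainder.

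## 1 Introduction

We observe $X_i=\theta_0+Z_i$, $i=1,\dots,n$, where the $Z_i$ are independent with an unknown density $g_0$ symmetric about zero. Write $s_0=-g_0'/g_0$. The Fisher information $\mathcal I_{g_0}$ is $\int s_0^2g_0$ if $g_0$ is absolutely continuous, and is infinite otherwise. An estimator $\theta_n$ that does not use $g_0$ is called adaptive if $\sqrt n(\theta_n-\theta_0)\to_d N(0,\mathcal I_{g_0}^{-1})$.

The classical adaptive estimators of van Eeden (1970), Beran (1974) and Stone (1975) need tuning parameters. Laha (2021) assumed that $g_0$ is log-concave and estimated $s_0$ by shape-constrained maximum likelihood. Her main theorem retains one tuning parameter, a truncation level that must tend to zero slowly. It also requires $s_0$ to be Lipschitz. As stated, this fails for the Laplace density, whose score jumps, and for every compactly supported density with finite information. She conjectured that the untruncated estimator is adaptive as well.

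Related work since then has taken several directions. Feng, Kao, Xu and Samworth (2024) obtain efficient convex $M$-estimators from kernel score estimates. Gupta, Lee and Price (2023) give finite sample bounds in terms of the information of a Gaussian smoothing of $g_0$. Kao, Xu and Zhang (2024), Compton and Valiant (2025) and Wang and Gao (2026) adapt to rates faster than $n^{-1/2}$. The last of these attains the oracle rate for every symmetric log-concave density, up to a constant factor. Second order theory for adaptive estimators is available under smoothness assumptions and with a tuned bandwidth (Mammen and Park, 1997; Linton and Xiao, 2001).

We show that Laha's untruncated estimator attains the oracle's constant as well as its rate, and we determine how closely it follows the oracle.

* Theorem 1 bounds the remainder in its linear expansion by an explicit quantity $\varepsilon_n(g_0)$, uniformly in $g_0$. Finite information is not needed.
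* Theorem 2 contains Laha's main theorem. It removes the smoothness assumption and allows much less truncation, or none.
* Theorem 3 shows that the remainder in Theorem 1 is minimax optimal, with no logarithmic gap.

Several ingredients are borrowed. Sign symmetry and contiguity at a deterministic starting value are classical tools (Bickel, 1982). Comparing profile likelihoods by exchanging their maximizers follows Murphy and van der Vaart (2000). Testing a shape-constrained estimator against piecewise linear functions goes back to Groeneboom, Jongbloed and Wellner (2001) and Dümbgen and Rufibach (2009). The tails of the log-concave MLE were studied by Ryter and Dümbgen (2024). Dyadic quantile blocks appear in Wang and Gao (2026), and our preliminary estimator is a version of theirs. Lewis et al. (2025) found the rate $n^{-1/3}$ for estimating a log-concave score in squared $L_2$ loss, and our lower bound uses their pair of densities.

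### 1.1 Notation and terminology

Let $\mathcal{SLC}_0$ be the class of log-concave densities symmetric about zero. The *score* of a log-concave density $g$ is the non-decreasing function $-(\log g)'$. At a jump we take the average of the one-sided limits, unless stated otherwise. The *knots* of $g$ are the jumps of its score and the endpoints of its support. We put $H^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Statements about suprema are understood in outer probability.

### 1.2 Problem set up

Let $n\ge4$ and $g_0\in\mathcal{SLC}_0$, with distribution function $G_0$. Unless we call it fixed, **$g_0$ may depend on $n$**. The function $J(u)=g_0(G_0^{-1}(u))$ is concave (Bobkov, 1996, Proposition A.1) and symmetric about $1/2$. Hence $J$ is non-decreasing on $(0,1/2]$ and $J(u)/u$ is non-increasing.

For $u<1/2$ let $x_u=G_0^{-1}(1-u)$. Define $g^{[u]}$ to equal $g_0$ on $[-x_u,x_u]$ and
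$$g^{[u]}(x)=J(u)\exp\{-(|x|-x_u)J(u)/u\},\qquad |x|>x_u .$$
This replaces each tail by an exponential tail of the same mass. Since $s_0(x_u-)\le J(u)/u$, we have $g^{[u]}\in\mathcal{SLC}_0$. Let $s_n$ be the score of $g^{[1/n]}$, and set
$$I_n=\int s_n^2g_0,\qquad \delta_n=(nI_n)^{-1/2},\qquad W_n=\delta_n\sum_{i=1}^n s_n(Z_i).$$
Thus $W_n$ is the oracle's standardized score statistic. Our remainder is governed by
$$\varepsilon_n^2=\varepsilon_n^2(g_0)=\frac1{I_n}\int_{1/n}^{1/2}\Big(\frac{J(u)}u\Big)^2(nu)^{-1/3}\,du .$$

**Lemma 1.** *Let $\beta_n=nJ(1/n)^2/I_n$.*

*(A) We have $\beta_n\lesssim\varepsilon_n^2\lesssim\beta_n^{1/3}$ with absolute constants. Moreover, $\varepsilon_n\to0$ if and only if $W_n\to_dN(0,1)$.*

*(B) If $g_0$ is fixed and $\mathcal I_{g_0}<\infty$, then $\varepsilon_n^2$ and $\int(s_n-s_0)^2g_0=\mathcal I_{g_0}-I_n$ tend to zero. Both are $O(n^{-1/3})$ if in addition $\int|s_0|^qg_0<\infty$ for some $q>3$.*

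Section 2 treats the one step estimator and Section 3 the lower bound. All proofs are in the appendix.

## 2 One step estimator

Let $\bar\theta_n$ be a preliminary estimator, and let $\tilde g_n\in\mathcal{SLC}_0$ estimate $g_0$. Let $\tilde s_n$ be the score of $\tilde g_n$, set to zero outside the support. At a knot, $\tilde s_n$ may take any value between its one-sided limits. For $\eta_n\in[0,1/2)$ let $\xi_n$ be the $(1-\eta_n)$-quantile of $\tilde g_n$. Define
$$\hat{\mathcal I}_n=\frac1n\sum_{|X_i-\bar\theta_n|\le\xi_n}\tilde s_n(X_i-\bar\theta_n)^2,\qquad
\tilde\theta_n=\bar\theta_n+\frac1{n\hat{\mathcal I}_n}\sum_{|X_i-\bar\theta_n|\le\xi_n}\tilde s_n(X_i-\bar\theta_n),$$
with $\tilde\theta_n=\bar\theta_n$ if $\hat{\mathcal I}_n=0$. The *untruncated* estimator has $\eta_n=0$. Laha (2021) proposed two log-concave choices of $\tilde g_n$.

**Partial MLE.** Let $\hat g^t$ maximize $\sum_i\log g(X_i-t)$ over $g\in\mathcal{SLC}_0$, and take $\tilde g_n=\hat g^{\bar\theta_n}$.

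**Geometric mean estimator.** Let $\hat f$ be the log-concave MLE without symmetry, and take $\tilde g_n(y)\propto\{\hat f(\bar\theta_n+y)\hat f(\bar\theta_n-y)\}^{1/2}$.

### 2.1 Main result

**Theorem 1.** *Suppose $\varepsilon_n\to0$ and $\bar\theta_n-\theta_0=O_p(\delta_n)$. Then the untruncated one step estimator based on the partial MLE satisfies*
$$\frac{\tilde\theta_n-\theta_0}{\delta_n}=W_n+O_p(\varepsilon_n),\qquad \frac{\hat{\mathcal I}_n}{I_n}=1+O_p(\varepsilon_n).$$
*In particular, $(n\hat{\mathcal I}_n)^{1/2}(\tilde\theta_n-\theta_0)\to_dN(0,1)$. Also, for each $h\in\mathbb R$,*
$$\sum_{i=1}^n\log\frac{g_0(Z_i-h\delta_n)}{g_0(Z_i)}=hW_n-\frac{h^2}2+o_p(1).\tag{1}$$

By (1), the model with $g_0$ known is locally asymptotically normal with central sequence $W_n$, so $\tilde\theta_n$ is efficient in that model. Because $g_0$ may vary with $n$, the conclusions hold uniformly over any class on which the two hypotheses hold uniformly.

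Lemma 1(B) gives the following special case. The sample mean can serve as $\bar\theta_n$.

**Corollary 1.** *Let $g_0$ be fixed with $\mathcal I_{g_0}<\infty$, and let $\bar\theta_n$ be $\sqrt n$-consistent. Then the estimator of Theorem 1 is adaptive. If $\int|s_0|^qg_0<\infty$ for some $q>3$, then*
$$\sqrt n(\tilde\theta_n-\theta_0)=\frac1{\sqrt n\,\mathcal I_{g_0}}\sum_{i=1}^ns_0(Z_i)+O_p(n^{-1/6}).$$

The table gives the orders of $\delta_n$ and $\varepsilon_n$ in some examples. The symmetrized beta density is proportional to $(1-x^2/r)_+^{r/2}$ and has $J(u)\asymp u^{r/(r+2)}$.

| $g_0$ | $\delta_n$ | $\varepsilon_n$ |
|---|---|---|
| Gaussian, logistic, Laplace, beta with $r>4$ | $n^{-1/2}$ | $n^{-1/6}$ |
| Beta with $2<r<4$ | $n^{-1/2}$ | $n^{-(r-2)/(2r+4)}$ |
| Beta with $r=2$, triangular | $(n\log n)^{-1/2}$ | $(\log n)^{-1/2}$ |

For $r=2.1$ we get $\varepsilon_n\asymp n^{-1/82}$, which is consistent with the poor performance Laha observed in simulations for that density.

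When $I_n\to\infty$, the sample mean is too slow as a starting value. The following version of the estimator of Wang and Gao (2026) always has the required rate. Take two disjoint subsamples of size $N=\lfloor n/2\rfloor$, with order statistics $X'_{(k)}$ and $X''_{(k)}$. For $k=1,2,4,\ldots$ with $k\le N/8$, put
$$w_k=\frac{k}{(X''_{(2k)}-X''_{(k)})^2},\qquad 
\bar\theta_n=\frac{\sum_kw_k\,(X'_{(k)}+X'_{(N+1-k)})}{2\sum_kw_k}.\tag{2}$$
Wang and Gao's estimator depends on a prescribed confidence level. We need tightness for a single estimator, so we include a proof.

**Proposition 1.** *For every sequence of densities in $\mathcal{SLC}_0$, the estimator (2) satisfies $\bar\theta_n-\theta_0=O_p(\delta_n)$.*

One step from (2) therefore gives an estimator with no tuning parameter that is efficient whenever $W_n\to_dN(0,1)$. For example, if $g_0(x)=(1-|x|)_+$, then $I_n=\log(n/2)+4$ and $\sqrt{n\log n}\,(\tilde\theta_n-\theta_0)\to_dN(0,1)$. For known densities, limits at this rate go back to Woodroofe (1972).

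### 2.2 Other density estimators and truncation levels

**Theorem 2.** *Let $g_0$ be fixed with $\mathcal I_{g_0}<\infty$, let $\bar\theta_n$ be $\sqrt n$-consistent, and let $\eta_n\to0$. Suppose one of the following holds.*

*(A) $\tilde g_n\in\mathcal{SLC}_0$ is any estimator with $H^2(\tilde g_n,g_0)=o_p(\eta_n)$, and $n\eta_n\to\infty$.*

*(B) $\tilde g_n$ is the partial MLE or the geometric mean estimator. Here $\eta_n=0$ is allowed.*

*Then $\sqrt n(\tilde\theta_n-\theta_0)\to_dN(0,\mathcal I_{g_0}^{-1})$ and $\hat{\mathcal I}_n\to_p\mathcal I_{g_0}$.*

If $H(\tilde g_n,g_0)=O_p(n^{-p})$ with $p\le1/2$, Theorem 1 of Laha (2021) needs a Lipschitz score and $\eta_n\gtrsim n^{-2p/5}$. Part (A) needs only $n^{2p}\eta_n\to\infty$.

## 3 Lower bound

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Whenever $Cn^{-1/6}\le\varepsilon\le c$, there are $g_1,g_2\in\mathcal{SLC}_0$ with $g_i^{[1/n]}=g_i$ and $\varepsilon_n(g_i)\le\varepsilon$ such that every estimator $\check\theta$ satisfies*
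$$\max_{i=1,2}\ \Pr\nolimits_{g_i}\Big(\Big|\frac{\check\theta-\theta_0}{\delta_n}-W_n\Big|\ge c\,\varepsilon\Big)\ge c .$$
*Here $\delta_n$ and $W_n$ are those of $g_i$. If $\check\theta$ is translation equivariant, then also*
$$\max_{i=1,2}\ n\,\mathcal I_{g_i}E_{g_i}(\check\theta-\theta_0)^2\ge1+c^3\varepsilon^2 .$$

Thus, for any sequence $\varepsilon\to0$ with $\varepsilon\ge Cn^{-1/6}$, the best possible remainder over $\{g_0:\varepsilon_n(g_0)\le\varepsilon\}$ has exact order $\varepsilon$. The untruncated one step estimator attains it.

## 4 Discussion

Under log-concavity, the one step estimator needs no truncation for efficiency, and no tuning could improve the worst-case order of its remainder. The proof also bounds the $L_2$ error of the score of the log-concave MLE when the true density is symmetric (Lemma 3). Lewis et al. (2025) raise the question of how that estimator behaves.

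Our results have three limits. Theorem 1 is a bound in probability, and we do not prove a matching upper bound on the mean squared error. Theorem 3 is a minimax statement, so the remainder may be smaller at particular densities. Finally, we do not treat Laha's smoothed symmetrized estimator, which is not log-concave.

# Appendix

Appendix A proves Theorem 1, with the main argument before its lemmas. Appendix B proves Lemma 1 and Proposition 1 and does not depend on the other appendices. Appendices C and D prove Theorems 2 and 3. Standard facts are collected in Appendix E. We take $\theta_0=0$ throughout, and first set up the notation for Appendices A and C.

**Reduction to a bounded score.** Fix $\gamma\in(0,1]$ and $M\ge1$. Let $g=g^{[\gamma/n]}$, with law $P$, score $s$ and information $I$. Put $B=\sup|s|$, so that $B\le nJ(1/n)/\gamma$. By Lemma 1(A), $B^2/(nI_n)\lesssim\varepsilon_n^2$. The functions $s$ and $s_n$ differ only on a set of probability at most $2/n$, where both are bounded by $B$. Hence
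$$I/I_n=1+O(\varepsilon_n^2),\qquad W:=(nI)^{-1/2}\sum_is(Z_i)=W_n+O_p(\varepsilon_n).$$

Samples of size $n$ from $g$ and $g_0$ can be coupled to coincide with probability at least $1-2\gamma$. Since $\gamma$ and $M$ are arbitrary, it suffices to treat samples from $g$, uniformly over starting values $|t|\le M(nI)^{-1/2}$. We rescale so that $I=1$ and put $t_n=(M+1)/\sqrt n$. Then $Bt_n\lesssim\varepsilon_n\to0$.

From now on $n$ is large, and constants may depend on $\gamma$, $M$ and the constant $C_0$ below. We write $\mathbb P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $\|\cdot\|$ for the $L_2(P)$ norm. For a real number $v$, the shift of a function $f$ is $f_v=f(\cdot-v)$.

**The hazard.** Let $\lambda(x)=g(x)/P(|x|,\infty)$. For $x\ge0$ this is the mean of $s(Z)$ given $Z>x$. So $\lambda$ is non-decreasing in $|x|$, we have $|s|\le\lambda\le B$, and Hardy's inequality gives $P\lambda^2\le4$. On $(0,\infty)$ we have $(1/\lambda)'=s/\lambda-1\in[-1,0]$, so $1/\lambda$ is 1-Lipschitz. Therefore, if $|y-x|\le1/(2\lambda(x))$,
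$$\lambda(x)/2\le\lambda(y)\le2\lambda(x),\qquad |\log\{g(y)/g(x)\}|\le2\lambda(x)|y-x|\le1.\tag{3}$$
In particular, shifts of size at most $2t_n$ change $g$ by a factor $1+o(1)$, uniformly.

**Blocks.** The *blocks* are the intervals $\{x\ge0:2^{-j}<P(x,\infty)\le2^{1-j}\}$ for $2\le j\le\log_2n$, together with their mirror images. The complement $T$ of their union has $P(T)\le4/n$. For a block $L$ put
$$u_L=P(L),\qquad m_L=nu_L\ge1,\qquad\lambda_L=\sup_L\lambda,\qquad a_L=\lambda_L^2u_L .$$
Both $g$ and $\lambda$ vary by at most a factor 2 on $L$. So $g\asymp\lambda_Lu_L$ there, and $|L|\asymp1/\lambda_L$. Also
$$a_L\lesssim1,\qquad\lambda_Lt_n\lesssim m_L^{-1/2},\qquad\sum_La_Lm_L^{-1/3}+\frac{B^2}n\lesssim\varepsilon_n^2.\tag{4}$$

Write $\operatorname{av}_L$ for the Lebesgue average over $L$. Let $\mathcal U$ be the class of non-decreasing functions $f$ with $|f|\le C_0\lambda$, where $C_0\ge1$. By monotonicity and (3),
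$$\operatorname{av}_L|f_v-f|\lesssim\lambda_L^2t_n\lesssim\lambda_Lm_L^{-1/2}\qquad(f\in\mathcal U,\ |v|\le t_n).\tag{5}$$
Since $g'=-sg$, every bounded measurable $f$ satisfies
$$P(f_v-f)=-\int_0^vP(f_ws)\,dw.\tag{6}$$

**Fitted scores.** Let $\hat s^t$ and $\hat s^*$ be the scores of $\hat g^t$ and $\hat f$, continued as constants beyond the supports. In the language of Fact 1, $\hat f$ is the projection of $\mathbb P_n$. By uniqueness and symmetry, $\hat g^t$ is the projection of
$$Q_t=\frac1{2n}\sum_i(\delta_{Z_i-t}+\delta_{t-Z_i}),$$
where $\delta_z$ here denotes a point mass. Let $Y_1^t\ge\dots\ge Y_n^t$ be the ordered values of $|Z_i-t|$.

## A Proof of Theorem 1

We use three key lemmas, which are proved in Appendix A.1.

**Lemma 2.** *For each $\omega>0$ there are a constant $C_0$ and events $E_n$ of probability at least $1-\omega$ on which the following holds. We have $\hat s^*\in\mathcal U$, and for all $|t|\le t_n$ we have $\hat s^t\in\mathcal U$ and $\hat g^t(Y_1^t)\le C_0B/n$.*

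**Lemma 3.** *There are random variables $\zeta_L\ge0$ with $E\zeta_L^2\lesssim1$ such that, on $E_n$,*
$$\operatorname{av}_L(f-s)^2\le\lambda_L^2m_L^{-1/3}\zeta_L^2$$
*for every block $L$ and every $f\in\{\hat s^*\}\cup\{\hat s^t:|t|\le t_n\}$. Consequently $\sup_{|t|\le t_n}\|\hat s^t-s\|=O_p(\varepsilon_n)$.*

**Lemma 4.** *The following hold uniformly over $f\in\mathcal U$, $|v|\le t_n$ and intervals $A$.*

*(A) $(\mathbb P_n-P)(f_v^21_A)$ and $(\mathbb P_n-P)(f-s)^2$ are $O_p(\varepsilon_n^2)$.*

*(B) $\|f_v-f\|\lesssim\varepsilon_n$.*

*(C) $\sqrt n\,\mathbb P_n(f_v-f)=-\sqrt n\,v+O_p(\varepsilon_n)+O(\|f-s\|)$.*

Since $\omega$ is arbitrary, we may argue on $E_n$. The observations are almost surely distinct, and $\hat s^t$ has total variation $O(B)$. So the convention at the knots changes the sum of the fitted scores by $O(B)$ and the sum of their squares by $O(B^2)$. By (4), we may therefore use the odd function $\hat s^t$ in place of $\tilde s_n$.

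### First step: linearization

Let $S(t)=\sqrt n\,\mathbb P_n\hat s^t$. Lemmas 3 and 4 give, uniformly in $|t|,|v|\le t_n$,
$$\mathbb P_n(\hat s^t_t)^2=1+O_p(\varepsilon_n),\qquad\sqrt n\,\mathbb P_n\hat s^t_v=S(t)-\sqrt n\,v+O_p(\varepsilon_n).\tag{7}$$
The first relation is the claim about $\hat{\mathcal I}_n$. The estimator started at $t$ satisfies
$$\sqrt n\,\tilde\theta_n=\sqrt n\,t+\frac{S(t)-\sqrt n\,t+O_p(\varepsilon_n)}{1+O_p(\varepsilon_n)} .$$
Its expansion will therefore follow from
$$\sup_{|t|\le M/\sqrt n}|S(t)-W|=O_p(\varepsilon_n).\tag{8}$$

### Second step: the two endpoints

Condition on $|Z_1|,\dots,|Z_n|$. Then $\hat s^0-s$ is a fixed odd function, and the signs of the $Z_i$ are independent and uniform. So $\sqrt n\,\mathbb P_n(\hat s^0-s)$ has conditional mean zero and conditional variance $\mathbb P_n(\hat s^0-s)^2$. This variance is $O_p(\varepsilon_n^2)$ by Lemmas 3 and 4(A). Hence $\sqrt n\,\mathbb P_n(\hat s^0-s)=O_p(\varepsilon_n)$.

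Now let $t=\pm t_n$. By translation, $\sqrt n\,\mathbb P_n(\hat s^t_t-s_t)=O_p(\varepsilon_n)$ when the sample is drawn from $g(\cdot-t)$. By (3),
$$\int\Big(\frac{g(y+t)}{g(y)}-1\Big)^2g(y)\,dy\lesssim t_n^2P\lambda^2\lesssim\frac1n .$$
So the likelihood ratio of the two samples has bounded second moment. By the Cauchy–Schwarz inequality, an event of probability $p$ under $g(\cdot-t)$ has probability $O(\sqrt p)$ under $g$. The same $O_p(\varepsilon_n)$ bound thus holds under $g$. Combining it with (7), and with Lemma 4(C) for $f=s$, we get
$$S(\pm t_n)=W+O_p(\varepsilon_n).\tag{9}$$

### Third step: $S$ is nearly monotone

Let $\Lambda(t)=\sum_i\log\hat g^t(Z_i-t)$. Define $\psi^t$ by continuing $\log\hat g^t$ affinely for a distance $2t_n$ beyond each end of its support, and set $\psi^t=-\infty$ further out. This function is even and concave, and it is finite at every $Z_i-v$ with $|v|\le t_n$. By Lemma 2,
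$$n\log\int e^{\psi^t}\le4nt_n\,\hat g^t(Y_1^t)\lesssim Bt_n\lesssim\varepsilon_n .$$

After normalization, $e^{\psi^t}$ is a competitor to $\hat g^{t'}$. So for $|t|,|t'|\le t_n$,
$$\Lambda(t')\ge\sum_i\psi^t(Z_i-t')-C\varepsilon_n=\Lambda(t)+n\int_t^{t'}\mathbb P_n\hat s^t_v\,dv-C\varepsilon_n .$$
Add the same inequality with $t$ and $t'$ exchanged, and insert (7). The result is that, uniformly,
$$\sqrt n\,(t'-t)\{S(t')-S(t)\}\ge-O_p(\varepsilon_n).$$
If $|t|\le M/\sqrt n$ and $t'=\pm t_n$, then $\sqrt n|t'-t|\ge1$. Hence
$$S(-t_n)-O_p(\varepsilon_n)\le S(t)\le S(t_n)+O_p(\varepsilon_n).$$
Together with (9), this proves (8). Asymptotic normality follows from Lemma 1(A).

Finally, Lemma 4(C) gives, for $|v|\le t_n$,
$$\sum_i\log\frac{g(Z_i-v)}{g(Z_i)}=n\int_0^v\mathbb P_ns_w\,dw=\sqrt n\,vW-\frac{nv^2}2+O_p(\varepsilon_n).$$
For a given $v$, with probability at least $1-6\gamma$ all the $Z_i$ and $Z_i-v$ lie where $g=g_0$. Since $\gamma$ and $M$ are arbitrary, (1) follows. $\square$

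### A.1 Proof of key lemmas for Theorem 1

**Proof of Lemma 2.** The cumulative hazard of $|Z|$ is $\Phi(y)=\int_0^y\lambda$. By Rényi's representation, $\Phi(Y_j^0)-\Phi(Y_{j+1}^0)=e_j/j$, where the $e_j$ are independent standard exponential variables. By the strong law,
$$\inf_{k\ge2}\ \sum_{j=\lfloor k/2\rfloor}^{k-1}e_j/j>0\quad\text{almost surely}.$$
Choose $c\in(0,1)$ so that this infimum exceeds $c$ with probability at least $1-\omega/4$. On that event, (3) gives $Y^0_{\lfloor k/2\rfloor}-Y^0_k\ge c/(2\lambda(Y_k^0))$. Since $|Y_k^t-Y_k^0|\le t_n=o(1/B)$,
$$Y^t_{\lfloor k/2\rfloor}-Y^t_k\ge\frac c{8\lambda(Y_k^t)}\qquad(2\le k\le n,\ |t|\le t_n).\tag{10}$$

Let $\tau\in[0,Y_1^t)$ be a knot of $\hat g^t$. Then $\tau=Y_k^t$ for some $k\ge2$, which we take maximal. By Fact 1(B) and (10),
$$\hat s^t(\tau+)\le\frac{k/n}{\lfloor k/2\rfloor\,(Y^t_{\lfloor k/2\rfloor}-\tau)/(2n)}\le\frac{48}c\,\lambda(\tau).$$
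The step function $\hat s^t$ is odd and vanishes between zero and its first non-negative knot. Also $\lambda$ is non-decreasing on $[0,\infty)$. Hence $|\hat s^t|\le48\lambda/c$.

Next, apply Fact 1(A) at $y=Y_2^t$, and use that $\hat g^t$ is non-increasing on $[0,\infty)$. This gives
$$\tfrac12\,\hat g^t(Y_1^t)\,(Y_1^t-Y_2^t)^2\le(Y_1^t-Y_2^t)/(2n).$$
By (10) with $k=2$, we get $\hat g^t(Y_1^t)\le8B/(cn)$.

It remains to treat $\hat s^*$. Given their number, the positive observations are a sample from the law of $|Z|$. The same argument therefore gives $\hat s^*(\tau+)\lesssim\lambda(\tau)$ at all interior knots $\tau\ge0$, with probability at least $1-\omega/4$. At knots $\tau<0$, Fact 1(B) gives $\hat s^*(\tau+)\le1/\int r_+\,d\mathbb P_n(r)$. This is $O(\lambda(0))$ with probability tending to one, because $P(Z>1/(2\lambda(0)))\ge1/(2e)$ by (3). Hence $\hat s^*\le C\lambda$ on $[0,\infty)$. Reflection gives $\hat s^*\ge-C\lambda$ on $(-\infty,0]$, and monotonicity then yields $|\hat s^*|\le C\lambda$. $\square$

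**Proof of Lemma 3.** Fix $x\in L$ and $h\in[t_n,1/(8\lambda_L)]$, and let $\rho$ be the variable of Lemma 6 below. On $E_n$, all the functions $f$ in question satisfy
$$|f(x)-s(x)|\le s(x+3h)-s(x-3h)+C\rho/h.\tag{11}$$
If $\rho\le\rho_0$, this is Lemma 5. Otherwise it follows from $|f(x)-s(x)|\lesssim\lambda_L\lesssim1/h$.

Define
$$\mu(x)=1+\sup_{0<h\le1/(8\lambda_L)}\frac{s(x+3h)-s(x-3h)}{\lambda_L^2\,h}.$$
By (3), $s$ increases by $O(\lambda_L)$ over the $1/(2\lambda_L)$-neighborhood of $L$. The weak type inequality for the Hardy–Littlewood maximal function of the measure $ds$ gives $|\{x\in L:\mu(x)>y\}|\lesssim|L|/y$ for all $y>0$.

If $\mu(x)\le m_L^{1/3}$, we use (11) with
$$h=(8\lambda_L)^{-1}\{m_L\mu(x)^2\}^{-1/5}\ge(8\lambda_L)^{-1}m_L^{-1/3}.$$
This $h$ exceeds $t_n$, because $(\lambda_Lt_n)^3m_L=\lambda_Lt_n\cdot nt_n^2\,a_L\lesssim Bt_n\to0$. If $\mu(x)>m_L^{1/3}$, we use $|f(x)-s(x)|\lesssim\lambda_L$.

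By Lemma 6, $E(\rho/h)^2\lesssim1/(m_L\lambda_Lh^3)$. So in both cases $|f(x)-s(x)|\le\lambda_LR(x)$ on $E_n$, where $R(x)$ does not depend on $f$ and
$$ER(x)^2\lesssim\min\{1,\ \mu(x)^{6/5}m_L^{-2/5}\}.$$
Averaging over $L$,
$$E\operatorname{av}_LR^2\lesssim\frac1{|L|}\int_0^1\big|\{x\in L:\mu(x)>y^{5/6}m_L^{1/3}\}\big|\,dy\lesssim m_L^{-1/3}.$$
Take $\zeta_L^2=m_L^{1/3}\operatorname{av}_LR^2$. The last claim follows from (4) and the bound $\|f-s\|^2\lesssim\sum_La_Lm_L^{-1/3}\zeta_L^2+B^2/n$. $\square$

**Proof of Lemma 4.** We have $(\mathbb P_n+P)(T)=O_p(1/n)$, and $f$, $f_v$ and $s$ are $O(B)$. By (4), the contributions of $T$ have the stated orders, so we consider only the blocks.

For (A), apply Lemma 7 with $k=1$ and $V_L\lesssim\lambda_L^2$. The resulting bound does not depend on $f$, $v$ or $A$. Its expectation is $O(\sum_La_Lm_L^{-1/2})=O(\varepsilon_n^2)$.

For (B), the bound (5) gives $P\{(f_v-f)^21_L\}\lesssim a_Lm_L^{-1/2}$. Now sum over $L$.

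For (C), apply Lemma 7 with $k=m_L^{1/2}$ and use (5). The blocks contribute to $|\mathbb G_n(f_v-f)|$ at most a variable whose expectation is of order
$$\sum_La_L^{1/2}m_L^{-1/5}\le\Big(\sum_La_Lm_L^{-1/3}\Big)^{1/2}\Big(\sum_Lm_L^{-1/15}\Big)^{1/2}\lesssim\varepsilon_n .$$
For the mean, use (6) and $|P(f_ws)-1|\le\|f_w-s\|\le\|f-s\|+C\varepsilon_n$. $\square$

### A.2 Auxiliary lemmas for the proof of Theorem 1

Fix $x\in\mathbb R$ and $0<h\le1/(8\lambda(x))$, and put $K=[x-4h,x+4h]$. By (3), $g$ varies by at most a factor $e^2$ on $K$. Call a probability measure $Q$ *$\rho$-accurate* if
$$\Big|\int_A\ell\,d(Q-P)\Big|\le\rho\int_{A\cup K}\ell^2\,dP\tag{12}$$
for every interval $A$ that meets $K$ and every affine function $\ell$ with $\max_K|\ell|\ge1$.

**Lemma 5.** *There are absolute constants $\rho_0,C>0$ with the following property. If $Q$ is finitely supported and $\rho$-accurate with $\rho\le\rho_0$, then the score $f$ of its projection satisfies*
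$$s(x-3h)-C\rho/h\le f(x-)\le f(x+)\le s(x+3h)+C\rho/h.\tag{13}$$

*Proof.* We use only that $g$ is positive and log-concave, and varies by a bounded factor on $K$. So we may take $x=0$ and $h=1$. By reflection it suffices to prove the upper bound.

Taking $\ell=1$ in (12) shows that $Q$ charges both $[-4,-3)$ and $(3,4]$ if $\rho_0$ is small. Let $\hat q$ be the projection of $Q$. Let $\tau$ be its largest knot in $(-\infty,0]$ and $\sigma$ its smallest knot in $(3,\infty)$.

Suppose $\kappa=\min\{1,f(0+)-s(3)\}$ is positive, and put $D=\log(\hat q/g)$ on $[\tau,\sigma]$. There is no knot in $(\tau,0]$, so $D'=s-f\le-\kappa$ almost everywhere on $(\tau,3)$. Since $\log\hat q$ is affine on $[3,\sigma]$, $D$ is convex there. We construct a concave function $\Delta\le1$ on $[\tau,\sigma]$ such that
$$D\le-\kappa\Delta\ \text{ where }\Delta>0,\qquad D\ge\kappa|\Delta|\ \text{ where }\Delta<0.\tag{14}$$

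If $D(1)\ge0$, take $\Delta(r)=\min(r-1,0)$. Then (14) follows from the bound on $D'$.

If $D(1)<0$, then $D\le-\kappa$ on $[2,3]$. Put
$$z=\inf\{r\in[\tau,1]:D(r)\le0\},\qquad z'=\sup\{r\in[3,\sigma]:D(r)\le0\}>3 .$$
Let $\Delta(r)=(r-z)/(2-z)$ on $[\tau,2]$ and $\Delta(r)=(z'-r)/(z'-2)$ on $[2,\sigma]$. We check (14) on three ranges.

* On $[\tau,2]$, use the bound on $D'$ and $2-z\ge1$. Here $D(z)\le0$, with equality if $z>\tau$.
* On $[2,3]$, use $D\le-\kappa$ and $0<\Delta\le1$.
* On $[3,\sigma]$, we have $D(z')\le0$, with equality if $z'<\sigma$. By convexity, $D$ lies below the line $D(3)(z'-r)/(z'-3)$ on $[3,z']$ and above it on $(z',\sigma]$.

Since $\kappa\Delta\le1$, (14) implies $\Delta(1-e^D)\ge\kappa\Delta^2/2$. With $\tilde Q$ as in Fact 1(C),
$$\frac\kappa2\int_\tau^\sigma\Delta^2\,dP\le\int_\tau^\sigma\Delta\,(g-\hat q)\le\int_\tau^\sigma\Delta\,dP-\int\Delta\,d\tilde Q .$$
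Each non-zero affine piece $\ell$ of $\Delta$ has $\max_K|\ell|\ge1$. It lives on an interval $A$ that contains a unit subinterval of $K$, so $\int_{A\cup K}\ell^2dP\lesssim\int_A\ell^2dP$. Its $\tilde Q$-integral is a convex combination of its $Q$-integrals with and without the endpoint $\tau$ or $\sigma$. By (12), the right side of the last display is therefore $O(\rho)\int_\tau^\sigma\Delta^2dP$.

Thus $\kappa\le C\rho$. For small $\rho_0$ this forces $\kappa<1$, so $f(0+)-s(3)\le C\rho$. $\square$

**Lemma 6.** *Suppose also that $h\ge t_n$. There is a random variable $\rho$ with $E\rho^2\lesssim1/(ng(x)h)$ such that $\mathbb P_n$ and all $Q_t$ with $|t|\le t_n$ are $\rho$-accurate.*

*Proof.* Let $p=P(K)\asymp g(x)h$. For $k\ge0$, let $N_k$ be the union of all intervals that contain $K$ and have probability at most $6\cdot2^kp$. This is an interval with $P(N_k)\le12\cdot2^kp$. Let $\chi_k$ be the increasing affine function with mean zero and variance one under $P(\cdot\mid N_k)$.

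For $\ell=\alpha_0+\alpha_1\chi_k$ and $F\subset N_k$ with $P(F)\ge P(N_k)/24$, we claim that
$$(\alpha_0^2+\alpha_1^2)P(N_k)\lesssim\int_F\ell^2dP,\qquad\int_{N_k}\ell^4dP\lesssim(\alpha_0^2+\alpha_1^2)^2P(N_k).\tag{15}$$
The second bound follows from Fact 3. For the first, Fact 3 shows that $\chi_k$ has density at most 24 under $P(\cdot\mid F)$. Its variance under that law is therefore bounded below, which controls $\alpha_1$. Its second moment is at most 24, which then controls $\alpha_0$.

By Fact 2, the variables
$$\nu_k=P(N_k)^{-1/2}\max_{\phi\in\{1,\chi_k\}}\ \sup_{A'\subset N_k}|\mathbb G_n(\phi1_{A'})|,$$
where $A'$ ranges over intervals, satisfy $E\nu_k^2\lesssim1$.

Take $A$ and $\ell$ as in (12). Put $A^*=A\cup K$ and $V^2=\int_{A^*}\ell^2dP$, and choose $k$ with $2^kp\le P(A^*)<2^{k+1}p$. A shift by $|t|\le t_n\le h$ changes $g$ by at most a factor 2. So $A^*\cup(A^*+t)$ is an interval of probability at most $3P(A^*)$. Hence $A^*$ and $A^*+t$ both lie in $N_k$, and both have probability at least $P(N_k)/24$. Applying (15) to $\ell_t$ and $F=A^*+t$ gives
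$$|(\mathbb P_n-P)(\ell_t1_{A+t})|\lesssim n^{-1/2}\nu_kV .$$
By (3) and the Cauchy–Schwarz inequality,
$$|P(\ell_t1_{A+t})-P(\ell1_A)|\lesssim t_n\int_A|\ell|\lambda\,dP\lesssim n^{-1/2}V .$$
Since $\max_K|\ell|\ge1$, (15) with $F=A^*$ also gives $p\lesssim\int_K\ell^4dP\lesssim V^4/(2^kp)$. That is, $V\gtrsim2^{k/4}p^{1/2}$.

So the empirical measure of the $Z_i-t$ satisfies (12) with
$$\rho=C(np)^{-1/2}\sum_{k\ge0}2^{-k/4}(1+\nu_k).$$
The same argument applies to the sample $(-Z_i)$. Adding the two values of $\rho$ proves the lemma. $\square$

For a function $e$, let $V_L(e)$ be the sum of $\sup_L|e|$ and the total variation of $e$ on $L$.

**Lemma 7.** *For each block $L$ and each real $k\in[1,m_L]$ there is a random variable $\Omega$ with $(E\Omega^2)^{1/2}\lesssim u_L^{1/2}k^{-2/5}$ such that, for all $e$,*
$$|\mathbb G_n(e1_L)|\le\Omega\,\{V_L(e)+k\operatorname{av}_L|e|\}.$$

*Proof.* Cut $L$ into $\lceil k\rceil$ cells of equal length. Each has probability of order $u_L/k\ge1/n$. Let $\Omega_0$ be the supremum of $|\mathbb G_n1_A|$ over intervals $A$ contained in a cell. Fact 2 with $q=10$ and the binomial moment bound give $E\Omega_0^{10}\lesssim k(u_L/k)^5$.

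For a cell $F$ and a point $y\in F$, the function $(e-e(y))1_F$ is a signed mixture of indicators of intervals. The total weight is at most the variation of $e$ on $F$. So $|\mathbb G_n(e1_F)|$ is at most $\Omega_0$ times the sum of this variation and $|e(y)|$. Choose $y$ with $|e(y)|\le\operatorname{av}_F|e|$, sum over the cells, and take $\Omega=2\Omega_0$. $\square$

## B Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** (A) Restricting the integral in $\varepsilon_n^2$ to $[1/n,2/n]$ gives $\varepsilon_n^2\gtrsim\beta_n$. For $u\ge1/n$ we have $J(u)=\int_{x_u}^\infty s_ng^{[1/n]}\le(uI_n)^{1/2}$ and $J(u)/u\le nJ(1/n)$. Substituting $y=nu$,
$$\varepsilon_n^2\le\int_0^\infty\min(1/y,\beta_n)\,y^{-1/3}dy=\tfrac92\beta_n^{1/3}.$$
The summands of $W_n$ are centered, have variance $1/n$, and are bounded by $\beta_n^{1/2}$. Their modulus equals $\beta_n^{1/2}$ with probability at least $2/n$. So Lindeberg's condition holds exactly when $\beta_n\to0$, and the Lindeberg–Feller theorem gives the equivalence.

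(B) Since $g_0$ is absolutely continuous, $J(u)/u=E\{s_0(Z)\mid Z>x_u\}$. So $s_n$ is obtained by averaging $s_0$ over each of the two tails. Hence $\int(s_n-s_0)^2g_0=\mathcal I_{g_0}-I_n$. Both this quantity and $nJ(1/n)^2$ are at most $E\{s_0(Z)^2;|Z|>x_{1/n}\}$, which tends to zero.

Under the moment condition, Hölder's inequality bounds the last expectation by $O(n^{2/q-1})$ and gives $J(u)/u\lesssim u^{-1/q}$. For $q>3$ we have $2/q-1<-1/3$ and $\int_0^1u^{-2/q-1/3}du<\infty$. $\square$

**Proof of Proposition 1.** Put $b_k=J(k/N)/(k/N)$ and $V=\sum_kkb_k^2$, with $k$ as in (2). We have $|s_n(x_u)|\le J(u)/u$ for $u\ge1/n$, and $|s_n|\le nJ(1/n)\le3b_1$ everywhere. Hence $nI_n\lesssim V$, and it suffices to show $\bar\theta_n=O_p(V^{-1/2})$.

Write the order statistics of either subsample as $G_0^{-1}(U_k)$, where $U_k=\exp(-\sum_{j=k}^Ne_j/j)$ and the $e_j$ are independent standard exponential variables. Concavity of $J$ gives, for $u\le1/2$ and $v\in(0,1)$,
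$$\frac v{J(v)}\le\frac{u+v/(1-v)}{J(u)},\qquad J(v)\le J(u)\max(1,v/u).\tag{16}$$
Since $E\{U_k/(1-U_k)\}^2=k(k+1)/\{(N-k)(N-k-1)\}$, both $U_k/J(U_k)$ and $U_{2k}/J(U_{2k})$ have $L_2$ norm $O(1/b_k)$.

*The weights.* Let $D_k=X''_{(2k)}-X''_{(k)}=\int_{U_k}^{U_{2k}}dv/J(v)$. Then $D_k\le\{U_{2k}/J(U_{2k})\}\log(U_{2k}/U_k)$, so $E(b_kD_k)\lesssim1$. By Jensen's inequality,
$$\frac V{\sum_kw_k}\le\Big(\sum_k\frac{kb_k^2}V\,b_kD_k\Big)^2=O_p(1).$$
By (16), $b_kD_k\ge\int_{NU_k/k}^{NU_{2k}/k}\min(1,1/y)\,dy$. Represent $U_k$ as $\Gamma_k/\Gamma_{N+1}$, where the $\Gamma_k$ are partial sums of standard exponential variables. The strong law then shows that $\min_kb_kD_k$ is bounded away from zero in probability. So $\max_kw_k/(kb_k^2)=O_p(1)$.

*The numerator.* Condition on the weights. For $j\ge k$ we have $|\partial X'_{(k)}/\partial e_j|=U_k/\{jJ(U_k)\}$, and the derivative vanishes for $j<k$. The Poincaré inequality $\operatorname{Var}F\le4E|\nabla F|^2$ for independent standard exponential variables (Bobkov and Ledoux, 1997) gives
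$$\operatorname{Var}\sum_kw_kX'_{(k)}\lesssim\sum_{j\ge1}\frac1{j^2}\Big(\sum_{k\le j}\frac{w_k}{b_k}\Big)^2\lesssim\sum_{k,l}\frac{w_kw_l}{b_kb_l\max(k,l)}\lesssim\sum_k\frac{w_k^2}{kb_k^2}=O_p(V).$$
The third inequality uses that $k$ and $l$ are powers of two. By symmetry, the upper order statistics obey the same bound and the numerator of (2) has conditional mean zero. The numerator is therefore $O_p(V^{1/2})$, which completes the proof. $\square$

## C Proof of Theorem 2

By Lemma 1(B), $\varepsilon_n\to0$, so the reduction to $g$ applies. Put $t=\bar\theta_n$. All statements below hold on events of probability arbitrarily close to one.

Up to a convergent scale factor, $s(Z)$ has the law of a conditional expectation of $s_0(Z)$. So $s^2$ is uniformly integrable as $n$ varies. By the Cauchy–Schwarz inequality, $a_L\to0$ as $u_L\to0$, uniformly in $n$. Hence, for any $u_n\to0$ and $c>0$,
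$$\sum_{L:\,u_L\ge u_n}a_L^{1/2}(u_n/u_L)^c\to0.\tag{17}$$

### First step: accuracy of the score on the blocks

Let $u_n=\eta_n/8$ in case (A) and $u_n=1/n$ in case (B). We show that $P(\xi_n,\infty)\to_p0$, and that some odd $f\in\mathcal U$ agrees with $\tilde s_n$ on $(-\xi_n,\xi_n)$ away from the knots and satisfies
$$\operatorname{av}_L|f-s|\lesssim\lambda_L\,\zeta'_L\,(u_n/u_L)^{1/6}\qquad(u_L\ge u_n).\tag{18}$$
Here the $\zeta_L'\ge1$ have uniformly bounded second moments.

*Case (B).* For the partial MLE take $f=\hat s^t$. For the geometric mean estimator take $f(y)=\{\hat s^*(t+y)-\hat s^*(t-y)\}/2$. After enlarging $C_0$, (18) follows from Lemmas 2 and 3 and (5), with $\zeta_L'=1+\zeta_L+\zeta_{-L}$. Both estimators satisfy $\|\tilde g_n-g_0\|_1\to_p0$ (Laha, 2021, Proposition 1). Since $\eta_n\to0$, we get $P(\xi_n,\infty)\to_p0$.

*Case (A).* Since $H^2(g,g_0)\le2\gamma/n$, the distance $H=H(\tilde g_n,g)$ satisfies $H^2=o_p(\eta_n)$. Also $|P(\xi_n,\infty)^{1/2}-\eta_n^{1/2}|\le\sqrt2H$, so $P(\xi_n,\infty)/\eta_n\to_p1$.

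We claim that $\tilde s_n$ satisfies (13) whenever $h\le1/(8\lambda(x))$ and $\rho:=H/\{g(x)h\}^{1/2}$ is small enough. Indeed, $\tilde g_n$ then charges both $(x-4h,x-3h)$ and $(x+3h,x+4h)$, so it is positive between them. Suppose $\kappa=\min[1,h\{\tilde s_n(x+)-s(x+3h)\}]$ is positive. Then $\log(\tilde g_n/g)$ has slope at most $-\kappa/h$ on $(x,x+3h)$, so its modulus is at least $\kappa$ on a set of length $h$. Thus $H^2\gtrsim g(x)h\kappa^2$, that is, $\kappa\lesssim\rho$. The lower bound follows by reflection.

Taking $h=1/(8\lambda(x))$ gives $|\tilde s_n|\lesssim\lambda$ on $[-\xi_n,\xi_n]$. Let $f$ be the odd version of this score, continued as a constant on each side of that interval. Blocks with $u_L\ge2\eta_n$ lie inside the interval. On such a block take $h=(8\lambda_L)^{-1}(u_n/u_L)^{1/5}$. Then $\rho=o_p(1)(u_n/u_L)^{2/5}$, and the average of $s(x+3h)-s(x-3h)$ is $O(\lambda_L^2h)$. This proves (18) with $\zeta_L'=1$. For $u_n\le u_L<2\eta_n$, (18) follows from $f\in\mathcal U$.

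### Second step: the expansion

For $|v|\le t_n$ put $A=[v-\xi_n,v+\xi_n]$ and $e=(f_v-s)1_A$. By (3), $A$ meets only blocks with $u_L\ge u_n$. Apply Lemma 7 with $k=(u_L/u_n)^{1/6}$, and use (5), (17) and (18). Uniformly in $v$,
$$\mathbb G_ne=O_p\Big(\sum_{u_L\ge u_n}a_L^{1/2}(u_n/u_L)^{1/15}+\frac B{\sqrt n}\Big)=o_p(1),$$
$$\|e\|^2=O_p\Big(\sum_{u_L\ge u_n}a_L(u_n/u_L)^{1/6}+\frac{B^2}n\Big)=o_p(1).$$

There are constants $y_n$ with $P(|Z|>y_n)\to0$ such that, with probability tending to one, $A\supset[-y_n,y_n]$ for all $|v|\le t_n$. Uniform integrability and Fact 2 show that $\|s1_{A^c}\|$ and $\mathbb G_n(s1_{A^c})$ are uniformly $o_p(1)$. So $\bar f=f1_{[-\xi_n,\xi_n]}$ satisfies
$$\sup_{|v|\le t_n}\|\bar f_v-s\|=o_p(1),\qquad\mathbb G_n\bar f_t=W+o_p(1).$$

Since $\bar f$ is odd, $P\bar f=0$, and (6) gives $\sqrt nP\bar f_t=-\sqrt n\,t+o_p(1)$. Lemma 4(A) gives $\mathbb P_n\bar f_t^2=1+o_p(1)$. As in Appendix A, the values at the knots and at $\pm\xi_n$ are negligible. Hence $\hat{\mathcal I}_n=1+o_p(1)$ and $\sqrt n\,\tilde\theta_n=W+o_p(1)$. Undoing the rescaling and applying Lemma 1 completes the proof. $\square$

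## D Proof of Theorem 3

Let $m=C_1\varepsilon^{-6}$, $q=m/n$, $a=1/q-1$ and $h=c_1m^{-1/3}$. The absolute constants $C_1$ and $c_1\le1/2$ are chosen below. Taking $C$ large and $c$ small then ensures that $a\ge1$, that $m$ is large, and that $mh\ge1$.

Following Lewis et al. (2025), let $g_1$ have score $s_1(x)=\operatorname{sgn}(x)1\{|x|>a\}$. Let $g_2$ have score $s_2$, which equals $\operatorname{sgn}(x)/2$ on $F=\{x:||x|-a|<h\}$ and equals $s_1$ elsewhere. The unnormalized log-densities $-\int_0^xs_i$ agree off $F$ and differ by at most $h/2$ on $F$. Both densities are of order $q$ on $F$. Hence
$$H^2(g_1,g_2)\lesssim qh^3=c_1^3/n,\qquad\mathcal I_{g_1}=q,\qquad\mathcal I_{g_2}\asymp q .$$

Beyond $a+h$, each density is exponential with rate one and has mass of order $m/n$, which exceeds $1/n$. So $g_i^{[1/n]}=g_i$ and $\beta_n=1/(n\mathcal I_{g_i})\asymp1/m$. By Lemma 1(A), $\varepsilon_n(g_i)\le\varepsilon$ if $C_1$ is large.

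Put $T_i=(n\mathcal I_{g_i})^{-1}\sum_js_i(X_j)$, which is $\delta_nW_n$ for $g_i$. Then $T_1-T_2=n^{-1}\sum_jd(X_j)$, where $d=s_1/\mathcal I_{g_1}-s_2/\mathcal I_{g_2}$. The function $d$ is odd and satisfies $|d|\lesssim1/q$. Moreover $|d|\gtrsim1/q$ on $a-h<|x|<a$.

Under $g_1$, the sum $\sum_jd(X_j)$ therefore has variance $\sigma^2\gtrsim nh/q=mh/q^2$. Its fourth moment is at most $3\sigma^4+O(\sigma^2/q^2)=O(\sigma^4)$. By the Paley–Zygmund inequality, there is $c_2>0$, not depending on $c_1$, such that
$$\Pr\nolimits_{g_1}\{|T_1-T_2|\ge2c_2(h/m)^{1/2}\}\ge4c_2 .$$

Choose $c_1$ so that the total variation distance between the two samples is at most $2c_2$. The triangle inequality then gives
$$\sum_{i=1,2}\Pr\nolimits_{g_i}\{|\check\theta-T_i|\ge c_2(h/m)^{1/2}\}\ge2c_2 .$$
Since $\delta_n\asymp m^{-1/2}$ and $h^{1/2}\asymp\varepsilon$, this proves the first claim.

Now let $\check\theta$ be equivariant, with finite second moment under both densities. Differentiate $E_\theta\check\theta=\theta+E_0\check\theta$ at zero, which is permitted because $|s_i|\le1$. This gives $E_{g_i}(\check\theta W_n/\delta_n)=1$. Since $EW_n^2=1$,
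$$E_{g_i}(\check\theta/\delta_n)^2=1+E_{g_i}(\check\theta/\delta_n-W_n)^2 .$$
The second claim now follows from the first. $\square$

## E Technical facts

**Fact 1.** *Let $Q$ be a non-degenerate, finitely supported probability measure. There is a unique log-concave density $\hat q$ that maximizes $\int\log\hat q\,dQ$, called the projection of $Q$. Its support is the convex hull of that of $Q$, its logarithm is piecewise affine, and its knots are atoms of $Q$. Let $\hat Q$ be its law and $f$ its score.*

*(A) For all $y$, $\int(r-y)_+\,d(Q-\hat Q)(r)\ge0$, with equality at knots. At a knot $\tau$, $Q(\tau,\infty)\le\hat Q(\tau,\infty)\le Q[\tau,\infty)$.*

*(B) At each knot $\tau$ other than the right endpoint, $f(\tau+)\le Q[\tau,\infty)\big/\int(r-\tau)_+dQ(r)$.*

*(C) Let $\tau<\sigma$ be knots. There is a measure $\tilde Q$ on $[\tau,\sigma]$, equal to $Q$ on $(\tau,\sigma)$ and at most $Q$ at the endpoints, such that $\int\Delta\,d\tilde Q\le\int_\tau^\sigma\Delta\,\hat q$ for every piecewise affine concave $\Delta$.*

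*Proof.* The opening statements and (A) are in Section 2 of Dümbgen and Rufibach (2009). For unequal weights see Section 2 of Dümbgen, Samworth and Schuhmacher (2011).

For (B), integration by parts gives
$$f(\tau+)\int(r-\tau)_+\hat q\le\int(r-\tau)_+f\hat q\le\hat Q(\tau,\infty).$$
Now apply (A).

For (C), give $\tau$ the mass $\hat Q(\tau,\infty)-Q(\tau,\infty)$ and give $\sigma$ the mass $Q[\sigma,\infty)-\hat Q(\sigma,\infty)$. The signed measure $\tilde Q-\hat Q|_{[\tau,\sigma]}$ has total mass zero. For $y\in[\tau,\sigma)$, it gives $(y,\sigma]$ the mass $(Q-\hat Q)(y,\infty)$. By (A), its integral of $(r-y)_+$ is non-negative, and is zero for $y=\tau$. Finally, $\Delta$ is an affine function minus a non-negative combination of such functions. $\square$

**Fact 2.** *For $q\ge2$ and measurable $\phi$,*
$$E\sup_A|\mathbb G_n(\phi1_A)|^q\le C_q\,E(\mathbb P_n\phi^2)^{q/2},$$
*where $A$ ranges over intervals.*

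*Proof.* Symmetrize and condition on the sample. The supremum is then at most twice the maximal partial sum of a Rademacher series. Apply the inequalities of Lévy and Khinchine. $\square$

**Fact 3** (Lovász and Vempala, 2007, Section 5). *A log-concave density on $\mathbb R$ with mean zero and variance one is bounded by one, and its fourth moment is bounded by an absolute constant.*
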